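# HOW WELL CAN A WAVELET COEFFICIENT OF AN ERRATIC REGRESSION MEAN BE ESTIMATED UNDER ORDINARY SMOOTH MEASUREMENT ERROR?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We find minimax rates for a wavelet coefficient of a regression mean of bounded variation when the explanatory variable is measured with error. The response is bounded. The unknown design density is bounded above, and bounded away from zero near the support of the wavelet. The error density is known and positive, has regular tails, and has a characteristic function of exact order $(1+|u|)^{-\beta}$ with $\beta>1/2$. For designs of bounded variation the rate is $n^{-1/(2\beta+1)}$ if the experimental error has constant variance, and $(\log n/n)^{1/(2\beta+1)}$ if its variance may vary. An explicit thresholding estimator attains these rates simultaneously over all test functions of bounded variation. It avoids the logarithm by using local variances of the response to select the places where fine detail is estimated. If the design and the wavelet have Hölder smoothness $t\ge0$, the rate is $n^{-(t+1)/\{2\beta+\max(2,2t+1)\}}$. Thus no finite amount of design smoothness permits root-$n$ estimation.

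**Key words and phrases:** Bounded variation, deconvolution, errors in variables, heteroscedasticity, minimax rate, second-generation wavelets, thresholding.

## 1. Introduction

Suppose that we observe $n$ independent copies $(W_i,Y_i)$ of a pair $(W,Y)$ satisfying

$$W=X+U,\qquad Y=g(X)+V,\qquad E(V|X)=0. \tag{1.1}$$

The measurement error $U$ is independent of $(X,V)$ and has a known density $f_U$. The design density $f$, that is, the density of $X$, is unknown.

Hall, Penev and Tran (2018) developed wavelet methods for (1.1) when $g$ has jumps or sharp peaks. They noted that the usual empirical wavelet coefficients are inconsistent here, and so they fitted all coefficients jointly through an explained sum of squares. They proved consistency, without a rate, in a setting where $g$ and $f$ have bounded variation and $V$ is bounded and independent of $X$.

Is the trouble with the coefficients a defect of the usual formula, or a limitation of the data? To decide this we ask how accurately any method can estimate

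$$\alpha(\psi)=\int\psi g$$

for a fixed wavelet $\psi$. Without measurement error, integrating $\psi$ against the nearest-neighbour interpolant of the data gives a root-$n$ consistent estimator whenever $g$ has bounded variation and $f$ is bounded below. With ordinary smooth error the rate is also root-$n$ if the design is known to be uniform and $\psi$ is smooth enough. This is the setting of Chesneau (2010).

The two difficulties together have a different effect. Let $Y$ be bounded, $g$ have bounded variation, and $f$ be bounded above and locally bounded below. Let $U$ be ordinary smooth of order $\beta>1/2$, with a positive density having regular tails. We obtain three conclusions.

1. If $f$ has bounded variation and $V$ is independent of $X$, the minimax rate is $n^{-1/(2\beta+1)}$. It is the same for the Haar wavelet as for an arbitrarily smooth one.
2. If $V$ may be heteroscedastic, that rate becomes $(\log n/n)^{1/(2\beta+1)}$. The responses are bounded in both cases, so the difference is not one of noise level. When the variance is constant, the squared responses reveal where $g$ is erratic.
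3. If $f$ and $\psi$ have Hölder smoothness $t$, the exponent is $(t+1)/\{2\beta+\max(2,2t+1)\}$, which is always below $1/2$. For $t\le1/2$, even knowing $f$ does not improve it.

Most theory for (1.1) concerns the curve itself. Fan and Truong (1993) found the optimal rates for smooth $g$, which give $n^{-1/(2\beta+3)}$ for one derivative. Comte and Taupin (2007) and Chichignoud et al. (2017) constructed adaptive ratio estimators, the latter using wavelets. Linear functionals of a deconvolved density are well understood; see Hall and Lahiri (2008), Butucea and Comte (2009) and Pensky (2017). That theory does not cover $\alpha(\psi)=\int\psi\,(gf)/f$, which is nonlinear in the deconvolved functions $gf$ and $f$.

The closest work that we know is of three kinds. Dong, Otsu and Taylor (2021) obtained root-$n$ estimators of density-weighted average derivatives in (1.1) under smoothness conditions; their weighting removes the division by $f$. Robins et al. (2008), Newey and Robins (2018) and McGrath and Mukherjee (2022) studied functionals with the structure of $\alpha(\psi)$ over Hölder classes, without measurement error. Neumann (1997) and Goldenshluger, Tsybakov and Zeevi (2006) studied the location of a single jump from indirect data, and one of our lower bounds adapts a construction from that literature. We have not found minimax rates for $\alpha(\psi)$ in (1.1) with erratic $g$ and unknown design, or the distinction between conclusions 1 and 2.

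Section 2 defines the estimators, Section 3 discusses Laplace errors, and Section 4 states the theorems. Complete proofs follow as Supplementary Material.

## 2. Methodology

### 2.1. Deconvolved averages

Fix $B\ge2$ and $\delta\in(0,1/2)$. Throughout, $|Y|\le B$, $f\le B$ on $\mathbb R$, $f\ge1/B$ on $[0,1]$, and $\psi$ vanishes outside $\mathcal X=[\delta,1-\delta]$. Write

$$\varphi^{Ft}(u)=\int e^{iux}\varphi(x)\,dx,\qquad \|\varphi\|_{(s)}^2=\int(1+u^2)^s|\varphi^{Ft}(u)|^2du,$$

and suppose that $|f_U^{Ft}(u)|\asymp(1+|u|)^{-\beta}$.

For $p=0,1,2$ put $m_p(x)=E(Y^p|X=x)f(x)$, so that $m_0=f$ and $m_1=gf$. For continuous integrable $\varphi$ with $\int(1+|u|)^\beta|\varphi^{Ft}|<\infty$, define

$$D\varphi(w)=\frac1{2\pi}\int e^{-iuw}\frac{\varphi^{Ft}(u)}{f_U^{Ft}(-u)}\,du,\qquad \hat m_p[\varphi]=\frac1n\sum_{i=1}^nY_i^p\,D\varphi(W_i).$$

We have $E\,D\varphi(x+U)=\varphi(x)$, and the density of $W$ is at most $B$. Hence

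$$E\,\hat m_p[\varphi]=\int\varphi m_p,\qquad \operatorname{var}\hat m_p[\varphi]\le Cn^{-1}\|\varphi\|_{(\beta)}^2. \tag{2.1}$$

To *clip* these averages is to move $\hat m_0$ to the nearest point of $[1/(2B),2B]$, and $\hat m_1$ and $\hat m_2$ to the nearest points of $[-2B^3,2B^3]$.

### 2.2. A multiscale identity

Fix an integer $L\ge\max(4,\beta+1)$. Let $N$ be the density of a sum of $2L$ independent uniform variables on $[-1/2,1/2]$. This B-spline is positive on $(-L,L)$, and its integer translates sum to 1.

Given a bandwidth $h$, put $\ell_k=2^kh$. A *cell* of level $k\ge0$ is a pair $I=(k,j)$ with $j\in\mathbb Z$. It carries the density $N_I(x)=\ell_k^{-1}N(x/\ell_k-j)$, which is positive on an open interval $S_I$. For $k\ge1$ its *children* are the cells $J=(k-1,2j+i)$ with $|i|\le L$, and they have weights $c_{IJ}=4^{-L}\binom{2L}{L+i}$. The refinement equation for B-splines gives

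$$N_I=\sum_Jc_{IJ}N_J,\qquad \sum_Jc_{IJ}=1,\qquad \sum_Ic_{IJ}=\frac12. \tag{2.2}$$

Let $\bar k$ be the largest $k$ with $2L\ell_k\le\delta$. For $k\le\bar k$, let $\mathcal I_k$ consist of the cells of level $k$ for which $S_I$ meets $\mathcal X$. These $S_I$ lie in $[0,1]$, and $\#\mathcal I_k\asymp2^{\bar k-k}$.

Write $\varphi_I=\int\varphi N_I$ for any function $\varphi$, and define

$$\gamma_I=\frac{(m_1)_I}{f_I},\qquad s_I=\frac{(m_2)_I}{f_I}-\gamma_I^2,\qquad d_{IJ}=\gamma_J-\gamma_I,\qquad r_{IJ}=\frac{f_J}{f_I}.$$

Thus $\gamma_I$ and $s_I$ are a local mean and a local variance of $Y$.

We approximate $\alpha(\psi)$ at level $k$ by $A_k=\ell_k\sum_{I\in\mathcal I_k}\psi_I\gamma_I$. By (2.2),

$$A_{k-1}-A_k=\ell_k\sum_{I\in\mathcal I_k}\sum_Jc_{IJ}\psi_Jd_{IJ},\qquad \sum_Jc_{IJ}r_{IJ}d_{IJ}=0.$$

Therefore

$$A_0=A_{\bar k}+\sum_{k=1}^{\bar k}\ell_k\sum_{I\in\mathcal I_k}\sum_Jc_{IJ}\,d_{IJ}\,(\psi_J-r_{IJ}\psi_I). \tag{2.3}$$

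Each summand is a product of two local contrasts. The first is small where $g$ is nearly constant, and the second where $\psi$ and $f$ are.

The functions $N_J-r_{IJ}N_I$ have mean zero under $f$. They are design-adapted wavelets, here in a redundant system, in the spirit of Sweldens (1998) and Delouille, Simoens and von Sachs (2004).

### 2.3. Thresholding and variance screening

Replace each $(m_p)_I$ by the clipped value of $\hat m_p[N_I]$ to obtain $\hat\gamma_I$, $\hat s_I$, $\hat d_{IJ}$ and $\hat r_{IJ}$. Certain cells will be declared *active*. For $I\in\mathcal I_k$ put $\check d_{IJ}=\hat d_{IJ}1(|\hat d_{IJ}|>2\epsilon_k)$ if $I$ is active, and $\check d_{IJ}=0$ otherwise. We estimate $\alpha(\psi)$ by $\int\psi\hat g$, where

$$\hat g=\ell_{\bar k}\sum_{I\in\mathcal I_{\bar k}}\hat\gamma_IN_I+\sum_{k=1}^{\bar k}\ell_k\sum_{I\in\mathcal I_k}\sum_Jc_{IJ}\,\check d_{IJ}\,(N_J-\hat r_{IJ}N_I). \tag{2.4}$$

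There are three tunings.

**(a)** For $\beta>1/2$ and constant variance, take $h=n^{-1/(2\beta+1)}$ and $\epsilon_k=2^{-\eta k}$, where $1<\eta<\min(2,\beta+1/2)$. Active cells are chosen by the rule below.

**(b)** For $\beta>1/2$ and unrestricted variance, take $h=(C_0\log n/n)^{1/(2\beta+1)}$ with a sufficiently large constant $C_0$. Use the same $\epsilon_k$, and make every cell active.

**(c)** For $\beta<1/2$, take $h=n^{-1/2}$ and $\epsilon_k=n^{-1/2}\ell_k^{-\eta}$, where $\beta+1/2<\eta<1$. Make every cell active.

In (a), the noise in a cell of the finest level is of order 1, and there are of order $1/h$ such cells. Hard thresholding (Donoho and Johnstone (1994)) cannot by itself exclude the false positives. However, a narrow peak of $g$ raises the local variance in the larger cells around it, and this effect cannot be cancelled by an adjacent trough. We therefore search from coarse to fine levels.

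The *ancestor* of $(k,j)$ at level $k'>k$ is $(k',\lfloor2^{k-k'}j\rfloor)$. Put

$$k_1=\lceil\bar k/2\rceil,\qquad R=\lceil3/(\eta-1)\rceil,\qquad \hat\tau^2=\min_{I\in\mathcal I_{k_1}}\hat s_I.$$

A cell of level $k\le k_1$ is *flagged* if $\hat s_I>\hat\tau^2+3\epsilon_k$. A cell of level $k\ge1$ is *active* if all its ancestors at levels $k'$ with $Rk\le k'\le k_1$ are flagged. In particular, it is active if $Rk>k_1$.

Tree restrictions on wavelet coefficients are familiar (Cohen et al. (2001)). Here the tree is selected by second moments, and at levels much coarser than the one being estimated.

### 2.4. Estimation under a Hölder design

When $f$ has smoothness $t$ we use a bias correction with the three-way sample split of Newey and Robins (2018). Let $K$ be a real, even Schwartz function with $K^{Ft}=1$ on $[-1/2,1/2]$ and $K^{Ft}=0$ outside $[-1,1]$. Write $K_h=h^{-1}K(\cdot/h)$ and $N_h=h^{-1}N(\cdot/h)$, and take

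$$h=n^{-1/\{2\beta+\max(2,2t+1)\}}.$$

Divide the sample into three nearly equal parts. Using clipped averages from the first and second parts, respectively, compute

$$g^\circ(x)=\frac{\hat m_1[N_h(x-\cdot)]}{\hat m_0[N_h(x-\cdot)]}\,1(x\in\mathcal X'),\qquad \lambda^\circ(x)=\frac{\psi(x)}{\hat m_0[K_h(x-\cdot)]},$$

where $\mathcal X'=[\delta/2,1-\delta/2]$. The second function estimates $\lambda=\psi/f$, which is taken to be zero outside $\mathcal X$. Put $\tilde g=K_h*g^\circ$ and $\tilde\lambda=K_h*\lambda^\circ$, except that $\tilde\lambda=0$ when $t=0$. With unclipped averages from the third part, define

$$\hat\alpha=\int\psi\tilde g+\hat m_1[\tilde\lambda]-\hat m_0[\tilde\lambda\tilde g]. \tag{2.5}$$

If $f$ is known, we instead take $h=n^{-1/(2\beta+2)}$ and $\tilde\lambda=K_h*\lambda$, and replace $\hat m_0[\tilde\lambda\tilde g]$ by $\int\tilde\lambda\tilde gf$.

## 3. Computation and an Example

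Hall, Penev and Tran (2018) used Laplace errors in their numerical work. For these, $f_U^{Ft}(u)=(1+\sigma_0^2u^2)^{-1}$, so that $\beta=2$ and $D\varphi=\varphi-\sigma_0^2\varphi''$. Each observation then enters at most $2L$ cells of level 0, and the unclipped averages at higher levels follow from (2.2). All coefficients in (2.4) can thus be computed in $O(n)$ operations.

For a design of bounded variation, the optimal rate is $n^{-1/5}$ under constant variance and $(\log n/n)^{1/5}$ otherwise. Table 1 gives the exponents for Hölder designs. These values come from the theorems below; we report no simulations.

Table 1. Exponent $e$ of the minimax rate $n^{-e}$ for one coefficient under Laplace error, when $g$ has bounded variation and $f$ and $\psi$ have smoothness $t$.

| $t$ | 0 | 1/2 | 1 | 3 |
|---|---|---|---|---|
| design unknown | 1/6 | 1/4 | 2/7 | 4/11 |
| design known | 1/6 | 1/4 | 1/3 | 1/2 |

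## 4. Theoretical Properties

Consider distributions of $(X,Y)$ such that $|Y|\le B$, $f\le B$ on $\mathbb R$, $f\ge1/B$ on $[0,1]$, and $g$ has total variation at most $B$ on $[0,1]$. Among these, let

- $\mathcal P_{BV}$ be the class in which $f$ has total variation at most $B$ on $[0,1]$;
- $\mathcal P_t$ be the class in which $\|f\|_{C^t[0,1]}\le B$.

For $t>0$, the $C^t$ norm is the maximum of the supremum norms of the derivatives of order less than $t$ and the Hölder constant, with exponent $t+1-\lceil t\rceil$, of the derivative of order $\lceil t\rceil-1$. For $t=0$ it is the supremum norm, and continuity is not required. A superscript "ind" denotes the subclass in which $V$ is independent of $X$.

Let $\Psi$ be the set of functions that vanish outside $\mathcal X$ and have total variation at most 1 on $\mathbb R$. Every father or mother wavelet of bounded variation supported in $\mathcal X$ is a multiple of a member of $\Psi$. Define

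$$\mathcal R_n(\psi,\mathcal Q)=\inf_{\check\alpha}\sup_{P\in\mathcal Q}E|\check\alpha-\alpha(\psi)|,$$

where the infimum is over all estimators.

**Assumption U1.** For some $\beta>0$, the function $(1+|u|)^\beta|f_U^{Ft}(u)|$ is bounded above and away from zero.

**Assumption U2.** The density $f_U$ is bounded away from zero on compact sets. Outside some compact set it has $\lceil\beta\rceil$ continuous derivatives, each bounded in absolute value by a constant multiple of $f_U$.

**Remark 1.** Laplace and symmetrised gamma distributions satisfy both assumptions. Assumption U2 is needed only for the lower bounds. The class $\mathcal P_{BV}^{\rm ind}$ is a quantitative version of the model of Hall, Penev and Tran (2018), with the additional requirement that $f$ be bounded below near the support of $\psi$.

**Theorem 1.** *Suppose that U1 and U2 hold, and that $\psi\in\Psi$ is not almost everywhere zero.*

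*(a) If $\beta>1/2$, then $\mathcal R_n(\psi,\mathcal P_{BV}^{\rm ind})\asymp n^{-1/(2\beta+1)}$.*

*(b) If $\beta>1/2$, then $\mathcal R_n(\psi,\mathcal P_{BV})\asymp(\log n/n)^{1/(2\beta+1)}$.*

*(c) If $\beta<1/2$, then both risks are of exact order $n^{-1/2}$.*

*In each case, for the estimator (2.4) with the corresponding tuning,*

$$\sup_PE\sup_{\psi\in\Psi}\Big|\int\psi(\hat g-g)\Big|$$

*is of the stated order, where $P$ ranges over the corresponding class. The upper bound in (a) holds for all $P\in\mathcal P_{BV}$ for which $\operatorname{var}(V|X=x)$ is constant on $[0,1]$. That constant need not be known.*

**Remark 2.** Take $\psi$ to be half the indicator of an interval. Part (a) then shows that $\int_\delta^xg$ can be estimated uniformly in $x\in\mathcal X$ without a logarithm. This is impossible for both $\int_\delta^xgf$ and $\int_\delta^xf$, even over $\mathcal P_{BV}^{\rm ind}$; see Section S5. In this loss, the regression mean is strictly easier to estimate than either the numerator or the denominator of the Nadaraya–Watson ratio.

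**Theorem 2.** *Suppose that U1 and U2 hold with $\beta>1/2$. Let $t\ge0$, and let $\psi\in\Psi$ have finite $C^t(\mathbb R)$ norm and not be almost everywhere zero. Let $\mathcal Q$ be either $\mathcal P_t$ or $\mathcal P_t^{\rm ind}$.*

*(a) We have*

$$\mathcal R_n(\psi,\mathcal Q)\asymp n^{-(t+1)/\{2\beta+\max(2,2t+1)\}},$$

*and the estimator (2.5) attains this rate.*

*(b) If estimators may depend on $f$, and $t\ne\beta$, the minimax risk over $\mathcal Q$ is of exact order $n^{-\min\{1/2,\,(t+1)/(2\beta+2)\}}$.*

**Remark 3.** The elbow at $t=1/2$ separates two kinds of erratic behaviour. For $t<1/2$, the hardest means oscillate rapidly and in phase with the design. For $t>1/2$, the hardest mean is a single step, whose displacement is concealed by a small change in the design. This second obstruction is present even when $V=0$.

The lower bounds apply to every method, including the explained sum of squares estimator. We do not determine whether that estimator attains them. We also do not treat $\beta=1/2$, supersmooth errors, or adaptation to $t$.

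## Supplementary Material: Proofs

We take $n$ to be sufficiently large. Positive constants $c$ and $C$ do not depend on $n$ or on the distribution within the class. In Section S1 they do not depend on $\psi\in\Psi$ either.

### S1. Upper bounds in Theorem 1

*Step 1: deterministic bounds.* Let $o_I$ be the sum of the oscillations of $g$, $f$ and $\psi$ over $S_I$. The intervals of any one level fall into $2L$ families of disjoint intervals, so $\sum_{I\in\mathcal I_k}o_I\le C$.

Both $\gamma_I$ and $\gamma_J$ are weighted averages of $g$ over $S_I$. Also $|\psi|\le1$ and $f_I\ge1/B$. It follows that

$$|d_{IJ}|\le o_I,\qquad|\psi_J-r_{IJ}\psi_I|\le Co_I.$$

Since $\sum_{I\in\mathcal I_0}hN_I=1$ on $\mathcal X$,

$$|A_0-\alpha(\psi)|\le h\sum_{I\in\mathcal I_0}\int N_I|\gamma_I-g|\le Ch.$$

Comparing (2.3) with (2.4), we obtain

$$\Big|\int\psi(\hat g-g)\Big|\le Ch+\sum_{I\in\mathcal I_{\bar k}}|\hat\gamma_I-\gamma_I|+\sum_{k=1}^{\bar k}\ell_k\sum_{I\in\mathcal I_k}T_I, \tag{S.1}$$

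where

$$T_I=\max_J\big|\check d_{IJ}(\psi_J-\hat r_{IJ}\psi_I)-d_{IJ}(\psi_J-r_{IJ}\psi_I)\big|.$$

Because of clipping, all estimated quantities are bounded Lipschitz functions of the averages $\hat m_p[N_I]$. As $\ell_{\bar k}\asymp1$, (2.1) shows that the middle term of (S.1) has expectation at most $Cn^{-1/2}\le Ch$. We always have $T_I\le C$, and $T_I\le Co_I$ if $I$ is inactive.

For $I\in\mathcal I_k$ with $k\ge1$, let $\nu_I$ be the largest of $|\hat s_I-s_I|$, $\max_J|\hat d_{IJ}-d_{IJ}|$ and $\max_J|\hat r_{IJ}-r_{IJ}|$. Call $I$ *accurate* if $\nu_I\le\epsilon_k$. An active, accurate cell satisfies $|\check d_{IJ}-d_{IJ}|\le3\epsilon_k$ and $|\check d_{IJ}|\le2|d_{IJ}|$. Consequently

$$T_I\le C\epsilon_ko_I \tag{S.2}$$

for such a cell. The same bound holds for an inactive cell with $\max_J|d_{IJ}|\le C\epsilon_k$. Under each tuning, the cells satisfying (S.2) contribute at most $C\sum_k\ell_k\epsilon_k\le Ch$ to (S.1).

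*Step 2: concentration, and parts (b) and (c).* By U1, $\|DN_I\|_\infty\le C\ell_k^{-\beta-1}$ and $\|DN_I\|_2^2\le C\ell_k^{-2\beta-1}$. Since $\epsilon_k\le1$, (2.1) and Bernstein's inequality give

$$E\nu_I^2\le\frac C{n\ell_k^{2\beta+1}},\qquad P(\nu_I>\epsilon_k)\le C\exp(-cn\ell_k^{2\beta+1}\epsilon_k^2). \tag{S.3}$$

Under tuning (b), this probability is at most $Cn^{-cC_0}$. There are $O(n)$ cells, and the right side of (S.1) is always $O(\log n)$. Taking $cC_0\ge3$ proves the upper bound in (b).

Under tuning (c), an inaccurate cell has $|\check d_{IJ}-d_{IJ}|\le3\nu_I$, and hence $T_I\le C\nu_I$. By (S.3) and the Cauchy–Schwarz inequality, the expected contribution of these cells is at most

$$Cn^{-1/2}\sum_k\ell_k^{-\beta-1/2}\exp(-c\ell_k^{2\beta+1-2\eta})\le Cn^{-1/2},$$

because $2\beta+1-2\eta<0$. This proves the upper bound in (c).

*Step 3: local variances.* From now on use tuning (a), and let $\operatorname{var}(V|X=x)=\tau^2$ on $[0,1]$. Then

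$$s_I=\tau^2+v_I,\qquad v_I=\frac1{f_I}\int(g-\gamma_I)^2fN_I,\qquad \sum_{I\in\mathcal I_k}v_I^{1/2}\le C.$$

Call $I\in\mathcal I_k$ *heavy* if $v_I>\epsilon_k$. There are at most $C\epsilon_k^{-1/2}\le C2^k$ heavy cells of level $k$. Also $\#\mathcal I_{k_1}\asymp2^{k_1}$ and $\eta<2$, so

$$\min_{I\in\mathcal I_{k_1}}v_I\le C4^{-k_1}\le\epsilon_{k_1}. \tag{S.4}$$

Let $I'=(k',j')$ be an ancestor of $I\in\mathcal I_k$. For $x\in S_I$ we have $|x/\ell_{k'}-j'|\le1+L/2\le L-1$. Thus $N_{I'}\ge c/\ell_{k'}$ on $S_I$, and so $N_J\le C2^{k'-k}N_{I'}$ when $J$ is $I$ or a child of $I$. Jensen's inequality gives $(\gamma_J-\gamma_{I'})^2\le C2^{k'-k}v_{I'}$ for these $J$. Hence

$$d_{IJ}^2\le C2^{k'-k}v_{I'}. \tag{S.5}$$

*Step 4: a small nonrandom family of cells.* For $1\le k\le\bar k$, put $\mathcal D_k=\mathcal I_k$ if $Rk>k_1$. Otherwise let $\mathcal D_k$ consist of the cells of $\mathcal I_k$ with a heavy ancestor at level $k+1$ or at level $Rk$. In both cases $\#\mathcal D_k\le C4^{Rk}$; in the first case this follows from $\bar k\le2k_1$.

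Let $\kappa$ be the largest $k$ for which $\mathcal D_k$ contains an inaccurate cell, with $\kappa=0$ if there is no such $k$. By (S.3), for $k\ge1$,

$$P(\kappa=k)\le C4^{Rk}\exp\{-c2^{k(2\beta+1-2\eta)}\}.$$

Since $2\beta+1-2\eta>0$, it follows that

$$E\,2^{(2R+1)\kappa}\le C. \tag{S.6}$$

Suppose that $\kappa<k_1$. Then all cells of level $k_1$ are accurate, and (S.4) gives $-\epsilon_{k_1}\le\hat\tau^2-\tau^2\le2\epsilon_{k_1}$. An accurate cell of level $k\le k_1$ is therefore heavy if it is flagged, and has $v_I\le6\epsilon_k$ if it is not.

We now prove the following statement.

(∗) *If $\kappa<k\le k_1$, and every ancestor of $I\in\mathcal I_k$ of level at most $k_1$ is flagged, then $I$ is accurate.*

For $k=k_1$ this has just been noted. For smaller $k$, downward induction shows that the ancestor of level $k+1$ is accurate. It is flagged and hence heavy. Thus $I\in\mathcal D_k$, and $I$ is accurate because $k>\kappa$.

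*Step 5: completion of part (a).* Let $I\in\mathcal I_k$ with $k>\kappa$. We show that (S.2) holds.

If $Rk>k_1$, then $I$ is active and belongs to $\mathcal D_k$, so it is accurate. If $Rk\le k_1$ and $I$ is active, its ancestor of level $Rk$ is flagged and, by (∗), accurate. That ancestor is heavy, so again $I\in\mathcal D_k$.

If $I$ is inactive, consider its unflagged ancestor $I'$ of highest level $k'\le k_1$. Then $k'\ge Rk$, and $I'$ is accurate by (∗). Hence $v_{I'}\le6\epsilon_{k'}$, and (S.5) yields

$$d_{IJ}^2\le C2^{-k-(\eta-1)k'}\le C2^{-4k}\le C\epsilon_k^2.$$

So (S.2) holds in every case.

Now let $1\le k\le\kappa$. There are at most $C4^{R\kappa}$ active cells of level $k$. Indeed, if $R\kappa>k_1$, this bounds the number of all cells of that level. If $R\kappa\le k_1$, then (∗) shows that each active cell has a heavy ancestor at level $R\kappa$. There are at most $C2^{R\kappa}$ such ancestors, each with at most $2^{R\kappa}$ descendants of level $k$.

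By the crude bounds on $T_I$ in Step 1, level $k$ contributes at most $C\ell_k4^{R\kappa}$ to (S.1). The last term of (S.1) is therefore at most $Ch2^{(2R+1)\kappa}$, simultaneously for all $\psi\in\Psi$. Taking expectations and using (S.6) completes the proof. ∎

### S2. Upper bounds in Theorem 2

*Step 1: the pilot estimators.* Put $\sigma^2=(nh^{2\beta+1})^{-1}$ and $\bar g=g1_{\mathcal X'}$. In part (a),

$$\sigma^2=h^{\max(1,2t)}.$$

Let $Z(x)$ be any of the unclipped averages defining $g^\circ$ or $\lambda^\circ$, minus its mean. Its summands are $O(h^{-\beta-1})$ and have variance $O(h^{-2\beta-1})$, so $EZ(x)^4\le C\sigma^4$. For $\varphi\in L_2$ supported in $[0,1]$, applying (2.1) to $N_h*\varphi$ or $K_h*\varphi$ gives

$$E\Big(\int\varphi Z\Big)^2\le Cn^{-1}h^{-2\beta}\|\varphi\|_2^2=Ch\sigma^2\|\varphi\|_2^2.$$

The ratio $(N_h*m_1)/(N_h*f)$ at $x$ is a weighted average of $g$ over $[x-Lh,x+Lh]$. Its distance from $g$ in $L_1(\mathcal X')$ is therefore $O(h)$. Also $\|K_h*\bar g-\bar g\|_1=O(h)$.

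All moments of $K$ of positive order vanish. Hence $K_h*f-f=O(h^t)$ uniformly on $\mathcal X$, and $K_h*\lambda-\lambda=O(h^t)$ in both $L_\infty$ and $L_2$.

The clipped ratios are bounded, and are smooth functions of the averages in a fixed neighbourhood of their means. Each is thus the sum of its value at the means, a term linear in the $Z$'s with bounded nonrandom coefficients, and a remainder bounded by $C\sum Z^2$. After convolution with $K_h$, let $\xi_1$ and $\xi_2$ denote the linear terms. We obtain

$$\tilde g-\bar g=e_1+\xi_1,\qquad \tilde\lambda-\lambda=e_2+\xi_2,$$

where the two pairs are independent and

$$E\|e_1\|_1+E\|e_1\|_2^2\le Ch,\qquad \sup_xE|e_2(x)|\le Ch^t,\qquad E\|e_2\|_2^2\le Ch^{2t},$$

$$E\|\xi_j\|_2^2\le C\sigma^2,\qquad E\Big(\int\varphi\xi_j\Big)^2\le Ch\sigma^2\|\varphi\|_2^2\quad(\varphi\in L_2).$$

When $t=0$, these statements hold with $e_2=-\lambda$ and $\xi_2=0$.

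*Step 2: conditional bias.* Given the first two parts of the sample, the mean of $\hat\alpha-\alpha(\psi)$ is

$$\int f(\tilde\lambda-\lambda)(g-\tilde g).$$

Outside $\mathcal X'$ we have $\lambda=0$, and the integral of $|\tilde\lambda|$ there is smaller than any power of $h$. We may therefore replace $g$ by $\bar g$. Up to sign, the integral is then

$$\int fe_2e_1+\int f\xi_2e_1+\int f(\tilde\lambda-\lambda)\xi_1.$$

By independence, the expected absolute values of these terms are at most $Ch^{t+1}$, $C(h^2\sigma^2)^{1/2}$ and $C(h^{1+2t}\sigma^2)^{1/2}$. Each is $O(h^{t+1})$.

*Step 3: conditional variance.* Put $r=\min(t,1/2)$, so that $r<\beta$. Each function $\varphi_0\in\{\lambda,\lambda\bar g\}$ satisfies $\|\varphi_0(\cdot+z)-\varphi_0\|_2\le C|z|^r$. For $T\ge1$ it follows that

$$\int_{|u|>T}|\varphi_0^{Ft}|^2\le2\pi\|\varphi_0-K_{1/T}*\varphi_0\|_2^2\le CT^{-2r}. \tag{S.7}$$

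If $\varphi^{Ft}$ is supported in $[-2/h,2/h]$, summation over dyadic frequency bands now gives

$$\|\varphi\|_{(\beta)}^2\le Ch^{-2\beta}\big(\|\varphi-\varphi_0\|_2^2+h^{2r}\big).$$

This applies to $\tilde\lambda$ and to $\tilde\lambda\tilde g$. Both $\tilde\lambda$ and $\tilde g$ are uniformly bounded. By (2.1) and Step 1, the expected conditional variance of $\hat\alpha$ is at most

$$Cn^{-1}h^{-2\beta}h^{2r}=Ch^{1+2r}\sigma^2=Ch^{2t+2}.$$

This proves the upper bound in (a).

In part (b), $\sigma^2=h$, $\xi_2=0$ and $e_2=K_h*\lambda-\lambda$. Step 2 again gives $O(h^{t+1})$. For $\varphi_0=\lambda$, (S.7) holds with $t$ in place of $r$. As $t\ne\beta$, the conditional variance is at most

$$Cn^{-1}\|K_h*\lambda\|_{(\beta)}^2\le Cn^{-1}(1+h^{2t-2\beta})=C(n^{-1}+h^{2t+2}).\qquad∎$$

### S3. Preliminaries for the lower bounds

**Lemma 1.** *Assume U1 and U2. Let $\Delta$ be bounded and supported in $[0,1]$. Let $p\ge0$ be integrable, with $p\ge c_1$ on a subinterval of $[0,1]$ of length $c_1>0$. Then*

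$$\int\frac{(\Delta*f_U)^2}{p*f_U}\le C\|\Delta\|_{(-\beta)}^2,$$

*where $C$ depends only on $c_1$ and $f_U$.*

*Proof.* On any fixed compact set the denominator is bounded below, and Plancherel's identity and U1 apply.

For large $|w|$, U2 implies that $f_U(w-x)\asymp f_U(w)$ uniformly in $|x|\le2$. Hence $p*f_U(w)\ge cf_U(w)$. Take a smooth $\zeta$ that equals 1 on $[0,1]$ and is supported in $[-2,2]$. By duality and U2,

$$|\Delta*f_U(w)|\le C\|\Delta\|_{(-\beta)}\|\zeta f_U(w-\cdot)\|_{(\beta)}\le C\|\Delta\|_{(-\beta)}f_U(w).$$

Integration completes the proof. ∎

We shall also use the following consequence of Hölder's inequality:

$$\|\Delta\|_{(-\beta)}\le C\|\Delta\|_2^{1-\beta/L}\|\Delta\|_{(-L)}^{\beta/L}. \tag{S.8}$$

The reduction to testing is standard (Tsybakov (2009, Chapter 2)). Suppose that $\alpha(\psi)$ under each of finitely many alternatives differs from its null value by at least $\theta$. Suppose also that the $\chi^2$ divergence of the average of their $n$-sample laws from the null law is bounded. Then the minimax risk is at least $c\theta$. With one alternative, it suffices that the one-observation divergence be $O(1/n)$.

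Fix a smooth, compactly supported density $f_0\le1$ that equals $3/4$ on $[0,1]$. Fix also an interior point $x_0$ of $\mathcal X$ at which $\psi$ is continuous and nonzero. Below, $c_0$ is a sufficiently small positive constant.

### S4. A concealed displacement of a jump

Let $\beta>1/2$, $h=n^{-1/(2\beta+2t+1)}$ and $\theta=c_0h^{t+1}$. Put

$$g_0=1_{(x_0,\infty)},\qquad g_1=1_{(x_0+\theta,\infty)},\qquad q=f_01_{(x_0,x_0+\theta]}.$$

For $0\le l<L$, choose smooth functions $q_l^+$ and $q_l^-$, supported in $(1,2)$ and $(-2,-1)$ respectively, such that $\int z^iq_l^\pm(z)\,dz=1(i=l)$ for $0\le i<L$. Define

$$\mu_l=\int\Big(\frac{x-x_0}h\Big)^lq(x)\,dx,\qquad p_\pm(x)=\frac1h\sum_{l<L}\mu_l\,q_l^\pm\Big(\frac{x-x_0}h\Big),$$

and put $f_1=f_0+p_+-p_-$.

Since $|\mu_l|\le\theta$, the $C^t$ norms and the total variations of $p_\pm$ are $O(c_0)$. Also $\int f_1=1$. Take any centred $V$, independent of $X$, with $|V|\le1$. The models $(f_0,g_0)$ and $(f_1,g_1)$ then belong to both $\mathcal P_t^{\rm ind}$ and $\mathcal P_{BV}^{\rm ind}$.

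Observing $(W,g(X))$ instead of $(W,Y)$ can only increase their divergence. The subdensities of $X$ on the events $\{g(X)=1\}$ and $\{g(X)=0\}$ change by $p_+-q$ and $q-p_-$, respectively. Each difference $\Delta$ is supported within $2h$ of $x_0$, has $\|\Delta\|_1\le C\theta$, and annihilates polynomials of degree less than $L$. Therefore

$$|\Delta^{Ft}(u)|\le C\theta\min(1,|hu|^L),\qquad \|\Delta\|_{(-\beta)}^2\le C\theta^2h^{2\beta-1}\le C/n.$$

By Lemma 1, the one-observation divergence is $O(1/n)$. The coefficients differ by $|\int_{x_0}^{x_0+\theta}\psi|\ge c\theta$. We obtain the lower bound

$$c\,n^{-(t+1)/(2\beta+2t+1)}.$$

With $t=0$ this completes Theorem 1(a). It also completes Theorem 2(a) for $t\ge1/2$.

### S5. A disturbance at an unknown location

Let $\beta>1/2$ and $h=(c_0\log n/n)^{1/(2\beta+1)}$. Take a nonzero smooth $\Omega$ supported in $(0,1)$, scaled so that $\omega=\Omega^{(L)}$ has total variation at most $1/4$. In a small fixed neighbourhood of $x_0$, place $M\asymp1/h$ functions $\omega_j(x)=\omega\{(x-x_j)/h\}$, $1\le j\le M$, with disjoint supports.

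Let $Y$ take the values $\pm1$. Under the null, the subdensity of $X$ on each of the events $\{Y=\pm1\}$ is $f_0/2$, so that $g=0$. Under alternative $j$, add $\omega_j$ to the subdensity for $Y=1$. Then

$$f_j=f_0+\omega_j,\qquad g_j=\frac{\omega_j}{3/4+\omega_j},$$

and all these models belong to $\mathcal P_{BV}$. As $\int\omega=0$,

$$\int g_j=-\frac{4h}3\int\frac{\omega^2}{3/4+\omega}.$$

Since $\int|g_j|\le Ch$, continuity of $\psi$ at $x_0$ gives $|\int\psi g_j|\ge ch$, provided that the neighbourhood is small enough.

We use the second-moment method for mixtures (Ingster and Suslina (2003)). Define the Gram matrix

$$G_{jj'}=\int\frac{(\omega_j*f_U)(\omega_{j'}*f_U)}{(f_0/2)*f_U}.$$

For a unit vector $(a_j)$, the function $\Delta=\sum a_j\omega_j$ satisfies $\|\Delta\|_2\le Ch^{1/2}$ and $\|\Delta\|_{(-L)}\le Ch^{L+1/2}$. By (S.8) and Lemma 1, the operator norm of $G$ is at most $\Lambda=Ch^{2\beta+1}$. Hence $|G_{jj'}|\le\Lambda$ and $\sum_{j'}|G_{jj'}|\le M^{1/2}\Lambda$.

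The divergence of the mixture from the null is therefore

$$\frac1{M^2}\sum_{j,j'}\{(1+G_{jj'})^n-1\}\le M^{-1/2}\,n\Lambda\,e^{n\Lambda}.$$

Since $n\Lambda=Cc_0\log n$, this tends to zero for small $c_0$. This completes Theorem 1(b).

For Remark 2, use the same designs with $Y\equiv1$. These models belong to $\mathcal P_{BV}^{\rm ind}$ and have $gf=f$. The same calculation applies with $f_0$ in place of $f_0/2$, and $\sup_{x\in\mathcal X}|\int_\delta^x\omega_j|\ge ch$ for every $j$.

### S6. An oscillation in phase with the design

Let $V$ be independent of $X$, with a smooth symmetric density $f_V$ that is positive exactly on $(-1/2,1/2)$. Let $g_*$ equal $-1/2$ on $(-\infty,\delta/3]$, $1/2$ on $(\delta/3,2\delta/3]$, and zero elsewhere. Choose a smooth $\chi$, supported in $\mathcal X$, with $|\chi|\le1$ and $\int\psi\chi\ne0$.

Put $h=n^{-1/(2\beta+2)}$, $a=c_0h$, $b=c_0h^t$ and $H(z)=z+b\sin z$. For a phase $\vartheta$, define

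$$f(x)=\rho f_0(x)H'(x/h+\vartheta),\qquad g_\pm(x)=g_*(x)\pm a\chi(x)\cos H(x/h+\vartheta),$$

where $\rho=1+O(h)$ makes $f$ a density. Both models belong to $\mathcal P_t^{\rm ind}$, and they have the same design.

The average over $\vartheta\in[0,2\pi]$ of $\int\psi(g_+-g_-)$ is

$$2a\Big(\int\psi\chi\Big)\frac1{2\pi}\int_0^{2\pi}\cos(z+b\sin z)\,dz=-a\{b+O(b^2)\}\int\psi\chi.$$

We may therefore fix $\vartheta$ so that the two coefficients differ by at least $ch^{t+1}$.

The joint densities of $(X,Y)$ differ by $\Delta_y(x)=Q_y(x,x/h+\vartheta)$, where

$$Q_y(x,z)=\tfrac34\rho H'(z)\big[f_V\{y-a\chi(x)\cos H(z)\}-f_V\{y+a\chi(x)\cos H(z)\}\big].$$

This function and its first $L$ derivatives in $x$ are $O(a)$. It is $2\pi$-periodic in $z$. Its mean in $z$ is zero, as is seen by substituting $v=H(z)$ and then replacing $v$ by $v+\pi$.

Let $Q^{[1]}$ be its periodic, mean-zero primitive in $z$. Then

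$$\Delta_y(x)=h\frac d{dx}\big\{Q^{[1]}(x,x/h+\vartheta)\big\}-h(\partial_xQ^{[1]})(x,x/h+\vartheta).$$

Both $Q^{[1]}$ and $\partial_xQ^{[1]}$ again have mean zero in $z$. Applying this identity $L$ times gives $\|\Delta_y\|_{(-L)}\le Cah^L$. Since $\|\Delta_y\|_2\le Ca$, (S.8) yields

$$\|\Delta_y\|_{(-\beta)}^2\le Ca^2h^{2\beta}\le C/n.$$

For $|y|>3/4$ we have $\Delta_y=0$. For $|y|\le3/4$, the function $x\mapsto f(x)f_V\{y-g_-(x)\}$ is bounded below, uniformly in $y$, on one of the three thirds of $(0,\delta)$. Applying Lemma 1 for each $y$ and integrating shows that the one-observation divergence is $O(1/n)$.

We obtain the lower bound $cn^{-(t+1)/(2\beta+2)}$, whether or not $f$ is known. This completes Theorem 2(a) for $t\le1/2$, and Theorem 2(b) for $t<\beta$.

Finally, take $f=f_0$ and $g_\pm=g_*\pm n^{-1/2}\chi$, with the same $V$. These models belong to $\mathcal P_t^{\rm ind}$ and to $\mathcal P_{BV}^{\rm ind}$, and $\|\Delta_y\|_2^2\le C/n$. The same use of Lemma 1 gives the lower bound $cn^{-1/2}$ for every $\beta>0$. This completes Theorem 1(c), and Theorem 2(b) for $t>\beta$. ∎
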